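# A SHORT PROOF THAT SGD ON RANDOM MIXTURES IS DIFFERENTIALLY PRIVATE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short, self-contained proof of the privacy theorem of Lee et al. (2018) for Stochastic Gradient Descent on Random Mixtures (SGDRM). It needs only the ratio of two one-dimensional Gaussian densities and one application of Markov's inequality. The proof also lowers the required noise. For $n$ records whose features and labels have norm at most one, $T$ mixtures of width $\ell$ are $(\epsilon,\delta)$-differentially private once the noise variance is at least $\frac4\epsilon\left(\frac Tn+\frac{\log(1/\delta)}{\ell}\right)$.

## 1 INTRODUCTION

A data owner who does not trust the machine on which a model is trained must protect the data before training begins. In SGDRM (Lee et al., 2018), the owner releases only noisy, sparse Gaussian combinations of the records, and the learner runs SGD on them. The guarantee that protects the owner, which we take as the main theorem of that paper, says that this release is differentially private. We reprove it for the whole parameter range, starting from one observation:

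*A record with a Gaussian coefficient stretches the noise along one line, and stretching can lower the density by no more than a constant factor.*

The constant factor gives a pointwise lower bound on the density under one dataset, so only the stretch under the other dataset needs a probabilistic estimate. The privacy loss of a mixture is then dominated by a multiple of $1+G^2$, where $G$ is standard normal. A single exponential moment accounts for both the sparsity and the $T$ releases. We need no sensitivity bound, truncation, matrix identity, or composition or subsampling theorem, and there is no parameter to optimize.

**Related Work:** The version of Lee et al. (2018) available to us omits the proof, so we compare with the arguments known for private sketches. Kenthapadi et al. (2012) bound the sensitivity of a random projection and invoke the Gaussian mechanism. Blocki et al. (2012) showed that dense Gaussian coefficients provide privacy themselves. They bound the determinant and exponent terms of a multivariate density ratio separately, and then apply a composition theorem. Sheffet (2015) sharpens this using the matrix determinant lemma, the Sherman–Morrison formula and $\chi^2$ tail bounds.

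The closest work, and the simplest analysis we know, is that of Lev et al. (2025), extended by Lev et al. (2026). They evaluate the Rényi divergence between multivariate Gaussians, compose it over the releases, and convert it to an $(\epsilon,\delta)$ guarantee. Their result concerns dense coefficients and zeroing out a record, so applying it to SGDRM takes further steps for sparsity and for replacing a record. It also needs the noise to exceed a fixed threshold, which the condition of Lee et al. does not ensure for large $\epsilon$.

Our ingredients have precedents. Treating the two factors of the density separately goes back to Blocki et al. Reducing to a single record and applying Markov's inequality to an exponential moment are as in Abadi et al. (2016). Das & Dasgupta (2025) also compare both datasets with pure noise, in an analysis of CountSketch based on exact moments. Our contribution is to notice that, for SGDRM, these steps together leave only a scalar computation. The price is a bound linear in $T$, whereas the finer dense analyses of Sheffet and of Lev et al. obtain $\sqrt T$.

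## 2 PROBLEM FORMULATION AND GUARANTEES

**Notation:** Logarithms are natural, $\|\cdot\|$ is the Euclidean or Frobenius norm, $[A;B]$ stacks $A$ above $B$, and $G$ is a standard normal variable.

The dataset is $Z=[X;Y]\in\mathbb R^{d\times n}$, with columns $Z_i=[X_i;Y_i]$ satisfying $\|X_i\|,\|Y_i\|\le1$. Fix a mixture width $0<\ell\le n$ and put $p=\ell/n$. For $t=1,\dots,T$, the owner publishes

$$[X'_t;Y'_t]=\sum_{i=1}^n \frac{B_{t,i}G_{t,i}}{\sqrt\ell}\,Z_i+\sigma N_t,$$

where $B_{t,i}\sim\mathrm{Bern}(p)$, $G_{t,i}\sim N(0,1)$ and $N_t\sim N(0,I_d)$ are all independent. The learner starts from a point $W_1$ that does not depend on the data or the mixtures. It updates $W_{t+1}=W_t-\alpha_tV_t$, where $V_t$ is a debiased gradient computed from $W_t$ and the $t$-th mixture.

Two datasets are adjacent if they differ in one column. An output is $(\epsilon,\delta)$-differentially private if its laws $P,P'$ on any two adjacent datasets satisfy $P(S)\le e^\epsilon P'(S)+\delta$ for every event $S$. This is automatic for $\delta\ge1$.

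**Theorem 1** (Privacy). *Let $\epsilon>0$ and $0<\delta<1$. The $T$ mixtures, together with everything the learner computes from them, are $(\epsilon,\delta)$-differentially private if*

$$\sigma^2\ge\frac4\epsilon\left(\frac Tn+\frac{\log(1/\delta)}{\ell}\right).\tag{1}$$

*In particular, they are private under the hypotheses of Lee et al. (2018, Thm. 1), namely $\delta<1.46\,\ell/n$ and*

$$\sigma^2\ge\frac{4\sqrt T\gamma}{\ell\epsilon^2}\left(\sqrt T\gamma\,\log\frac{4T\ell}{n\delta}\,\log\frac{2T}{\delta}+2\epsilon\right),\tag{2}$$

*where $\gamma=\sqrt{2\log(2/\delta)+8\epsilon}+\sqrt{2\log(2/\delta)}$.*

The proof is in Appendix A. For completeness, Appendix B treats the two accompanying convergence statements by standard arguments, for bounded iterates and under explicit step-size conditions. Theorem 1 does not depend on it.

## 3 NUMERICAL COMPARISON

Table 1 evaluates both conditions for a dataset the size of MNIST. Much of the gap arises because (1) benefits from each record entering only about $T\ell/n$ of the mixtures.

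Table 1: Sufficient $\sigma$, rounded, for $n=T=60000$, $\epsilon=1$ and $\delta=10^{-5}$.

| Condition | $\ell=2$ | $\ell=8$ | $\ell=32$ | $\ell=128$ |
|---|---|---|---|---|
| Lee et al., (2) | 65000 | 34000 | 18000 | 9300 |
| This paper, (1) | 5.2 | 3.1 | 2.3 | 2.1 |

## A PROOF OF THEOREM 1

**One record.** Let two datasets differ in column $i$, where they equal $z$ and $z'$. Put $u=z/(\sigma\sqrt\ell)$, $v=z'/(\sigma\sqrt\ell)$ and $\lambda=\ell\sigma^2/4$. Since $\|z\|^2,\|z'\|^2\le2$,

$$\lambda\|u\|^2\le\tfrac12,\qquad \lambda\|v\|^2\le\tfrac12 .$$

Write $B_t=B_{t,i}$. Under the first dataset, the $t$-th mixture is $\sigma\xi_t$ plus the contribution of the other records, where $\xi_t=B_tG_{t,i}u+N_t$. Under the second, $v$ replaces $u$. The other records contribute independently of $(B_t,\xi_t)_{t\le T}$, with the same law in both cases. It therefore suffices to prove the privacy inequality for the two laws $P,P'$ of $(B_t,\xi_t)_{t\le T}$: we can condition on those contributions and on the learner's randomness, and then average.

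**One mixture.** Let $f_u$ be the density of $Gu+N_t$. This vector has variance $1+\|u\|^2$ in the direction of $u$ and is standard normal in the orthogonal directions. Dividing two one-dimensional densities gives

$$\frac{f_u(x)}{f_0(x)}=\frac{1}{\sqrt{1+\|u\|^2}}\exp\left(\frac{\langle u,x\rangle^2}{2(1+\|u\|^2)}\right).$$

Drop the prefactor to bound $f_u$ from above, and drop the exponential to bound $f_v$ from below. Since $\sqrt{1+a}\le e^{a/2}$,

$$\frac{f_u(x)}{f_v(x)}\le\exp\left(\frac{\|v\|^2}{2}+\frac{\langle u,x\rangle^2}{2(1+\|u\|^2)}\right).$$

For $x\sim f_u$, the variable $\langle u,x\rangle$ is centered normal with variance $\|u\|^2(1+\|u\|^2)$. The last exponent thus has the law of $(\|v\|^2+\|u\|^2G^2)/2$, and

$$\mathbb E_{x\sim f_u}\left[\left(\frac{f_u(x)}{f_v(x)}\right)^{\lambda}\right]\le\mathbb E\,e^{(1+G^2)/4}=\sqrt2\,e^{1/4}<2.\tag{3}$$

**All mixtures.** The pairs $(B_t,\xi_t)$ are independent, and the two laws of a pair differ only when $B_t=1$. Hence the likelihood ratio is $R=dP/dP'=\prod_{t:B_t=1}f_u(\xi_t)/f_v(\xi_t)$, and (3) gives

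$$\mathbb E_P[R^\lambda]\le(1-p+2p)^T\le e^{pT}.$$

Split any event $S$ according to whether $R\le e^\epsilon$, and apply Markov's inequality:

$$P(S)\le e^\epsilon P'(S)+P(R>e^\epsilon)\le e^\epsilon P'(S)+e^{pT-\lambda\epsilon}.$$

Condition (1) says exactly that $e^{pT-\lambda\epsilon}\le\delta$.

**The original condition.** We have $\gamma^2\ge8\epsilon$. Also, $\delta<1.46\,\ell/n$ gives $4T\ell/(n\delta)>4/1.46>e$. So (2) implies

$$\frac{\epsilon\ell\sigma^2}{4}\ge8T\log\frac{2T}{\delta}\ge T+\log\frac1\delta\ge pT+\log\frac1\delta,$$

which is (1). ∎

## B THE CONVERGENCE GUARANTEES

Let $A(W)=W^{(H+1)}\cdots W^{(1)}$ be the product of the layers, and let $\mathcal J(W)=\frac1{2n}\|A(W)X-Y\|^2$ have minimum $\mathcal J^\star$. The update direction of Lee et al. can be written as

$$V_t=\nabla_W\left(\tfrac12\|A(W)X'_t-Y'_t\|^2-\tfrac{\sigma^2}2\|A(W)\|^2\right)\Big|_{W=W_t}.$$

A mixture has second-moment matrix $ZZ^\top/n+\sigma^2I_d$, so the conditional mean of $V_t$ given the past is $\nabla\mathcal J(W_t)$.

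Lee et al. assume that $\|W_t\|^2\le M$ throughout. Gaussian noise need not respect such a bound, so we carry the indicator $\chi_t$ of the event that it holds for $W_1,\dots,W_t$. Under their assumption, $\chi_t\equiv1$.

**Theorem 2** (Least squares). *Let $H=0$, let $s$ be the smallest positive singular value of $X\ne0$, and let $\alpha_t=\beta/t$ with $\beta\ge n/(2s^2)$. Then*

$$\mathbb E\big[\chi_{T+1}(\mathcal J(W_{T+1})-\mathcal J^\star)\big]\le\frac{(c_1+c_2\sigma^2+c_3\sigma^4)(1+\log T)}{T},$$

*with positive constants $c_1,c_2,c_3$ independent of $\sigma$ and $T$.*

**Theorem 3** (Deep linear networks). *Let $H\ge1$ and $\alpha_t>0$, with $\sum\alpha_t=\infty$ and $\sum\alpha_t^2<\infty$. Then $\mathbb E[\chi_T\|\nabla\mathcal J(W_T)\|^2]\to0$.*

Lee et al. specify no step size for Theorem 3. For Theorem 2 they print $\beta=n/s$, which our statement covers only when $s\ge1/2$; a square appears to be missing. Indeed, take scalar data with $n=1$, $X=s<1/2$, $Y=0$ and $W_1=1$. The unconstrained iteration with their step has $\mathbb EW_{T+1}=\prod_{t\le T}(1-s/t)$, so its expected gap is at least of order $T^{-2s}$.

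The proofs follow the usual descent arguments (see Bottou et al., 2018, Sec. 4).

*Proof of Theorem 2.* Write $Z'_t=[X'_t;Y'_t]$. When $\chi_t=1$, we have $\|V_t\|\le\sqrt{M+1}\,(\|Z'_t\|^2+\sigma^2)$. Given the Bernoulli variables, $Z'_t$ is a centered Gaussian whose covariance has trace at most $\tau=\frac2\ell\sum_iB_{t,i}+d\sigma^2$. Thus $\mathbb E\|Z'_t\|^4\le3\,\mathbb E\tau^2$, and $\mathbb E[\chi_t\|V_t\|^2]\le K$ for a quadratic $K$ in $\sigma^2$ with positive coefficients.

Let $W^\star$ be a minimizer and $D=(W-W^\star)X$. Then $\mathcal J-\mathcal J^\star=\|D\|^2/(2n)$ and $\nabla\mathcal J=DX^\top/n$. The rows of $D$ lie in the row space of $X$, so $\|\nabla\mathcal J\|^2\ge\frac{2s^2}{n}(\mathcal J-\mathcal J^\star)$. Put $j_t=\mathbb E[\chi_t(\mathcal J(W_t)-\mathcal J^\star)]$. Expanding the quadratic $\mathcal J$, and using $\|X\|^2\le n$ and $\chi_{t+1}\le\chi_t$, gives

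$$j_{t+1}\le\left(1-\frac{2s^2\alpha_t}{n}\right)j_t+\frac{K\alpha_t^2}{2}\le\left(1-\frac1t\right)j_t+\frac{K\beta^2}{2t^2}.$$

Multiplying by $t$ and summing yields $Tj_{T+1}\le K\beta^2(1+\log T)/2$. ∎

*Proof of Theorem 3.* Let $F\ge0$ be a polynomial, and expand $F(W_t-\alpha_tV_t)$ in powers of $\alpha_t$. The coefficients are polynomials in $W_t$, which is bounded when $\chi_t=1$, and in the mixture, which has all moments. Since $\chi_{t+1}\le\chi_t$ and the steps are bounded,

$$\mathbb E[\chi_{t+1}F(W_{t+1})]\le\mathbb E[\chi_tF(W_t)]-\alpha_t\,\mathbb E[\chi_t\langle\nabla F(W_t),\nabla\mathcal J(W_t)\rangle]+O(\alpha_t^2).$$

Put $a_t=\mathbb E[\chi_t\|\nabla\mathcal J(W_t)\|^2]$. Taking $F=\mathcal J$ and summing gives $\sum\alpha_ta_t<\infty$. Next take $F=\|\nabla\mathcal J\|^2$, for which $\nabla F=2(\nabla^2\mathcal J)\nabla\mathcal J$. The Hessian is bounded on the ball, so $a_{t+1}\le a_t+O(\alpha_ta_t+\alpha_t^2)$. The upward increments of the nonnegative sequence $a_t$ are therefore summable, and it converges. Its limit is zero because $\sum\alpha_ta_t<\infty$ while $\sum\alpha_t=\infty$. ∎
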